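# Performance iteration with wide neural networks: sharp dependence on the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the policy networks may be in the performance iteration algorithm NNcontPI of Huré, Pham, Bachouch and Langrené. We consider shallow ReLU networks of norm at most $\Gamma$ and unrestricted width, with $M$ samples per time step, horizon $N$ and state dimension at most $d$. Up to logarithms, the worst-case loss due to estimation is $\min\{1,\Gamma^{\kappa d/(d+3)}/\sqrt M\}$, where $\kappa=N$ for unconstrained controls and $\kappa=(N+1)/2$ for bounded controls. The lower bound holds for $d\ge2$, for large $\Gamma\le M^{1/3}$, and for every exact empirical minimizer. We also construct fixed problems on which convergence fails at the critical growth rate of $\Gamma$. In these problems the states are independent whatever the control, and the instability is created by the learned policies. For long horizons, the Hybrid-Now algorithm converges on the same problems with the same networks.

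## 1. Introduction

Consider a stochastic control problem over a finite horizon $N$, with dynamics
$$X_{n+1}=F_n(X_n,\alpha_n,\varepsilon_{n+1}),\qquad n=0,\dots,N-1.$$
The state $X_n$ lies in $\mathcal X_n=[0,1]^{d_n}$ with $1\le d_n\le d$, the adapted control $\alpha_n$ lies in $\mathbb A\subset\mathbb R^q$, and the noises are i.i.d. The aim is to minimize $\mathbb E[\sum_{n<N}f_n(X_n,\alpha_n)+g(X_N)]$. If $P_n^a(x,\cdot)$ denotes the law of $F_n(x,a,\varepsilon_1)$, dynamic programming gives $V_N=g$ and
$$Q_n(x,a)=f_n(x,a)+P_n^aV_{n+1}(x),\qquad V_n(x)=\inf_{a\in\mathbb A}Q_n(x,a).$$

The NNcontPI algorithm of [1] learns one feedback network per time step, backward in time. Each network minimizes the average cost of simulated paths that follow the networks already learned. The analysis in [1] bounds the norm $\Gamma$ of these networks but not their width. It yields an estimation error of order $\Gamma^N/\sqrt M$, because each later policy is $\Gamma$-Lipschitz. The authors regard this dependence on $N$ as a serious weakness of the method. They prove no lower bound, which leaves the following question.

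*Can the learned policies really amplify one another's capacity to overfit, and by what factor per time step?*

Several works are close to this question.

- When there are few parameters compared with $M$, Lipschitz constants enter only through logarithms. See Ng and Jordan [12] and, for random feature policies, He, Filipović and Gonon [7]. These bounds are vacuous for widths above $M$.
- Baros, Cohen and Reisinger [5] give generalization bounds for a regularized backward scheme of infinite width. Reppen and Soner [14] prove overfitting on a fixed sample as the network class becomes dense.
- Pathwise gradient estimators deteriorate exponentially for unstable systems [6, 13].
- In the related policy search algorithm of [4], errors can be multiplied at each step by a bound on the transition densities [8, 9]. That bound equals one in our examples.

To our knowledge, no matching bounds in terms of norm and horizon were known. We obtain the following answer, up to logarithms and under the conditions of Section 4.

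| Control set | Amplification per step | Worst-case estimation loss | Critical $\beta$ for $\Gamma=M^\beta$ |
|---|---|---|---|
| $\mathbb R^q$ | $\Gamma$ | $\Gamma^{\frac{Nd}{d+3}}/\sqrt M$ | $\frac{d+3}{2dN}$ |
| $[0,1]^q$ | $\sqrt\Gamma$ | $\Gamma^{\frac{(N+1)d}{2(d+3)}}/\sqrt M$ | $\frac{d+3}{d(N+1)}$ |

The square root appears because a bounded network of norm $\Gamma$ has pointwise Lipschitz constant of order at most $\sqrt\Gamma$ at most points. For the lower bounds, we construct fixed Lipschitz costs that force every near-optimal network to attain the amplification in the table. Tiny changes in the first action can then select favourable noise on the training sample, and the algorithm pays a real cost to make these changes.

The upper bound draws on average smoothness in the sense of [2] and on pointwise interpolation inequalities as in [11]. Amplification by composing oscillating maps is familiar from [16].

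Section 2 collects facts on networks and empirical processes, and Section 3 describes the algorithms. Section 4 contains the results and their proofs. Four lemmas are proved in the Appendices.

## 2. Preliminaries on networks and empirical processes

### 2.1. Neural network approximations

Following [3], let $\mathcal U_\Gamma$ be the set of functions on $[0,1]^d$ of the form
$$u(x)=\sum_{i=1}^Kc_i(w_i\cdot x+b_i)_+,\qquad K\in\mathbb N,\quad |w_i|^2+b_i^2\le1,\quad \sum_i|c_i|\le\Gamma,$$
with $\Gamma\ge1$. We use the same notation on each $\mathcal X_n$. The norm $\Gamma$ plays the role of the product $\gamma\eta$ in [1], except that we also bound the biases. Each $u\in\mathcal U_\Gamma$ is $\Gamma$-Lipschitz, and its derivative along any line has total variation at most $\Gamma$. Set
$$p=\frac{2d}{d+3}<2.$$

Let $\mathcal K$ be the closed symmetric convex hull of the functions $(w\cdot x+b)_+$, with $|w|=1$ and $|b|\le1$, on the unit ball. After rescaling the cube into the ball, $\mathcal K$ and the uniform closure $\overline{\mathcal U_1}$ are contained in constant multiples of each other.

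Siegel [15, Theorem 3] proves that every element of $\mathcal K$ is within uniform distance $C_dK^{-1/p}$ of a combination of $K$ such neurons with coefficients of $\ell^1$ norm at most one. Discretizing the parameters shows that $\mathcal U_\Gamma$ contains an $\epsilon$-net for the uniform norm whose cardinality $\mathcal N(\epsilon)$ satisfies
$$\log\mathcal N(\epsilon)\le C_d(1+\Gamma/\epsilon)^p\log(e+\Gamma/\epsilon).\tag{2.1}$$

The embedding theorem of Mao, Siegel and Xu [10, Theorem 1] gives
$$C_d\|v\|_{H^{(d+3)/2}(\mathbb R^d)}\le\Gamma\quad\Longrightarrow\quad v|_{[0,1]^d}\in\overline{\mathcal U_\Gamma}.\tag{2.2}$$

### 2.2. A maximal inequality

Let $P_M$ be the empirical measure of $M$ independent samples from $P$. Let $\mathcal L$ be a class of functions with $|\ell|\le B$ and $P\ell^2<v^2$, and let $\mathcal N_{[\,]}$ be its bracketing number in $L^2(P)$. By [17, Lemma 3.4.2],
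$$\mathbb E\sup_{\ell\in\mathcal L}|(P_M-P)\ell|\le C\Big(\frac{J}{\sqrt M}+\frac{BJ^2}{v^2M}\Big),\qquad J=\int_0^v\sqrt{1+\log\mathcal N_{[\,]}(\epsilon)}\,d\epsilon.\tag{2.3}$$

## 3. Description of the algorithms

We treat two control sets, each with an output activation $\sigma$ and an exponent $\theta$.

- **(U)** $\mathbb A=\mathbb R^q$, $\sigma(z)=z$ and $\theta=1$.
- **(B)** $\mathbb A=[0,1]^q$, $\sigma(z)=\min(1,z_+)$ and $\theta=1/2$.

The policy class $\mathcal A_\Gamma$ consists of the maps $(\sigma\circ u_1,\dots,\sigma\circ u_q)$ with $u_i\in\mathcal U_\Gamma$. A training distribution $\mu_n$ is given on each $\mathcal X_n$.

### 3.1. Control learning by performance iteration

Suppose that $\hat a_{n+1},\dots,\hat a_{N-1}$ have been computed. Let $\ell_n(x,a,\omega)$ be the total cost of the path that starts from $x$ at time $n$, uses the action $a$, and then follows these policies with noise $\omega=(\varepsilon_{n+1},\dots,\varepsilon_N)$. NNcontPI draws a fresh sample $(X^m,\omega^m)_{m\le M}$, with $X^m\sim\mu_n$ independent of $\omega^m$, and chooses
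$$\hat a_n\in\operatorname*{argmin}_{A\in\mathcal A_\Gamma}\frac1M\sum_{m=1}^M\ell_n(X^m,A(X^m),\omega^m).\tag{3.1}$$

The vectors $(u(X^m))_{m\le M}$ form the convex hull of a compact set. For continuous losses, Carathéodory's theorem therefore shows that the minimum is attained with $M+1$ neurons per output. Our results hold for every measurable choice of minimizers based on the samples drawn so far. In particular, they hold for every fixed width $K\ge M+1$.

Let $\hat V_n(x)$ be the expected cost of $(\hat a_k)_{k\ge n}$ from $x$, given the training samples. The error of the algorithm is
$$\mathcal E_M=\int(\hat V_0-V_0)\,d\mu_0\ \ge0.$$

### 3.2. Control learning by hybrid iteration

Hybrid-Now starts from $\tilde V_N=g$ and replaces $\ell_n$ in (3.1) by $f_n(x,a)+\tilde V_{n+1}(F_n(x,a,\varepsilon_{n+1}))$. It then regresses this quantity, evaluated at $a=\hat a_n(x)$, by least squares over $\mathcal U_\Gamma$. We use a new sample of size $M$ for the regression. The result, truncated at $\pm\|V_n\|_\infty$, is $\tilde V_n$.

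## 4. Convergence analysis

We use the following versions of the assumptions of [1].

**(Hd)** $P_n^a(x,\cdot)\le\|r\|_\infty\,\mu_{n+1}$ for some constant $\|r\|_\infty$ and all $n,x,a$. In case (B), each $\mu_n$ also has a bounded Lebesgue density on $\mathcal X_n$.

**(HR)** The functions $f_n$ and $g$ are bounded and Lipschitz.

**(HF)** The maps $F_n(\cdot,\cdot,e)$ are Lipschitz, uniformly in $e$.

Constants $c,C>0$ may depend on $N,d,q$ and the constants in these assumptions, but never on $\Gamma$ or $M$. Define
$$\kappa_j=1+\theta(j-1),\qquad R_M=\min\Big\{1,\frac{\Gamma^{\kappa_Np/2}}{\sqrt M}\Big\},$$
and the approximation errors
$$\varepsilon_n^{\rm approx}=\inf_{A\in\mathcal A_\Gamma}\int\big[Q_n(x,A(x))-V_n(x)\big]\,\mu_n(dx).$$

These errors tend to zero as $\Gamma\to\infty$. Indeed, $Q_n$ and $V_n$ are Lipschitz by backward induction. Hence a piecewise constant feedback makes the integrand uniformly small, and such a feedback is a limit of networks in $L^1(\mu_n)$.

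### 4.1. Control learning by performance iteration (NNcontPI)

**Theorem 4.1 (upper bound).** *Under (Hd), (HR) and (HF), for all $\Gamma,M\ge1$,*
$$\mathbb E[\mathcal E_M]\le\sum_{n=0}^{N-1}\|r\|_\infty^n\,\varepsilon_n^{\rm approx}+C(\log e\Gamma)^{N/2}R_M.$$

**Theorem 4.2 (lower bound).** *Let $d\ge2$, in case (U) or (B). There are $c,b,\Gamma_0>0$, depending only on $d$ and $N$, with the following property. Whenever $\Gamma_0\le\Gamma\le M^{1/3}$, there is a problem with $q=1$, $\|r\|_\infty=1$ and all other constants in the assumptions at most $2$, for which*
$$\mathbb E[\mathcal E_M]\ge\sum_{n=0}^{N-1}\varepsilon_n^{\rm approx}+c(\log M)^{-b}R_M.$$
*When $R_M=1$, the logarithm can be omitted.*

The problem in Theorem 4.2 may depend on $(\Gamma,M)$. The next theorem concerns a single problem.

**Theorem 4.3 (critical growth of the norm).** *Let $N\ge2$, $\Gamma=M^\beta$ and $\beta_*=(d+3)/(2d\kappa_N)$.*

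1. *If $0<\beta<\beta_*$, then $\mathbb E[\mathcal E_M]\to0$ for every problem satisfying the assumptions.*
2. *In case (U), and in case (B) when $(d-1)N>4$, there are a problem satisfying the assumptions and a number $\beta'>\beta_*$ such that*
$$\liminf_{M\to\infty}\mathbb E[\mathcal E_M]>0\qquad\text{for all }\beta\in[\beta_*,\beta').$$

**Comment.** The order $\Gamma^N/\sqrt M$ quoted in the introduction comes from Step 4 of [1, Appendix C]. The theorem stated there displays slightly smaller powers. For our class in case (U), letting $d\to\infty$ in Theorem 4.2 shows that no power below $N$ is valid in all dimensions.

### 4.2. Proof of the upper bound

For a policy $A$, define the pointwise Lipschitz constant
$$L_A(x)=\sup_{y\ne x}\frac{|A(y)-A(x)|}{|y-x|}.$$
The supremum runs over the whole cube, so $L_A(x)$ controls perturbations of every size. We always have $L_A\le\sqrt q\,\Gamma$.

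**Lemma 4.4.** *In case (B), every $A\in\mathcal A_\Gamma$ satisfies $\int_{[0,1]^d}L_A^2\,dx\le C\,\Gamma\log(e\Gamma)$.*

**Proof.** See Appendix A. ∎

**Lemma 4.5.** *Let $X\in[0,1]^d$ and $\omega$ be independent. Suppose that $|\ell|\le B$ and that, for all $x,a,a',\omega$,*
$$|\ell(x,a',\omega)-\ell(x,a,\omega)|\le Z(x,a,\omega)|a'-a|,\qquad \mathbb E[Z(x,a,\omega)^2]\le S^2,$$
*where $S\ge1$. Put $\ell_A=\ell(X,A(X),\omega)$, $\zeta=(2-p)/8$ and $\Delta=(\Gamma S)^{p/2}\sqrt{\log(e\Gamma S)/M}$. Then, for $0<\rho\le1$,*
$$\mathbb E\sup_{A\in\mathcal A_\Gamma}|(P_M-P)\ell_A|\le C\Delta,\tag{4.1}$$
$$\mathbb E\sup_{A\in\mathcal A_\Gamma:\ P\ell_A^2\le B^2\rho}|(P_M-P)\ell_A|\le C\big(\rho^\zeta\Delta+\Delta^2/\rho\big),\tag{4.2}$$
*where $C$ depends only on $B,d,q$.*

**Proof.** See Appendix B. ∎

**Proof of Theorem 4.1.**

*Step 1: estimation error.* Condition on the policies learned after time $n$. Let $(X_k)$ and $(X_k')$ be the paths started from $(x,a)$ and $(x,a')$ with the same noise. Then $|X_{n+1}'-X_{n+1}|\le C|a'-a|$. For $n<k<N$, both $|X'_{k+1}-X_{k+1}|$ and the difference of the running costs at time $k$ are at most
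$$C\big(1+L_{\hat a_k}(X_k)\big)|X_k'-X_k|.$$
Hence $\ell_n$ satisfies the hypothesis of Lemma 4.5 with
$$Z=C\prod_{k=n+1}^{N-1}\big(1+L_{\hat a_k}(X_k)\big).$$

Only the unperturbed path appears in $Z$. In case (B), the law of $X_k$ given the past has a bounded Lebesgue density, so we can apply Lemma 4.4 to each factor by successive conditioning. In case (U) we use $L_A\le\sqrt q\,\Gamma$. In both cases we may take
$$S=C\big(\Gamma^\theta\sqrt{\log e\Gamma}\big)^{N-n-1}.\tag{4.3}$$
Let $\varepsilon_n^{\rm esti}=\sup_A|(P_M-P)(\ell_n)_A|$. Applying (4.1) in dimension $d_n$ gives
$$\mathbb E[\varepsilon_n^{\rm esti}]\le C(\log e\Gamma)^{N/2}\,\frac{\Gamma^{\kappa_{N-n}d_n/(d_n+3)}}{\sqrt M}.\tag{4.4}$$
Since $\varepsilon_n^{\rm esti}$ is also bounded, its mean is at most $C(\log e\Gamma)^{N/2}R_M$.

*Step 2: propagation.* This step follows [1]. Let $e_n=\int(\hat V_n-V_n)\,d\mu_n$. By (3.1),
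$$\int\hat V_n\,d\mu_n\le2\varepsilon_n^{\rm esti}+\inf_{A\in\mathcal A_\Gamma}\int\big[f_n(x,A(x))+P_n^{A(x)}\hat V_{n+1}(x)\big]\mu_n(dx).\tag{4.5}$$
As $\hat V_{n+1}\ge V_{n+1}$, assumption (Hd) gives
$$e_n\le2\varepsilon_n^{\rm esti}+\varepsilon_n^{\rm approx}+\|r\|_\infty e_{n+1}.$$
We conclude by induction from $e_N=0$. ∎

### 4.3. Proof of the lower bounds

Fix $\nu>0$, on which constants may now depend, and put $s=\Gamma^\theta$.

**A cost that forces steep policies.** We define a Lipschitz cost $f^*:[0,1]\times\mathbb A\to[0,1]$ with $q=1$. It does not depend on $\Gamma$ or $M$.

In case (U), let $\varphi(a)=\frac14(1+a_-)^{-\nu/2}$, where $a_-=\max(-a,0)$, and set
$$f^*(x,a)=(\varphi(a)-x)_++(\varphi(-a)-1+x)_+.$$
For $0<x<1$, this cost vanishes at
$$a^*(x)=\big((4-4x)^{-2/\nu}-1\big)_+-\big((4x)^{-2/\nu}-1\big)_+.$$

In case (B), we use a Cantor set of measure $1/2$. Start from $[0,1]$. At level $i\ge1$, remove from the middle of each of the $2^{i-1}$ remaining intervals an open gap of length
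$$l_i=(2^\nu-1)2^{-(1+\nu)i}.$$
The intervals remaining after level $i$ have a common length in $[2^{-i-1},2^{-i}]$. Let $w(x)$ be the distance to the Cantor set. Let $a^*=1$ on the gaps of odd level and $a^*=0$ elsewhere, and set
$$f^*(x,a)=w(x)\,|a-a^*(x)|.$$
This cost is affine in $a\in[0,1]$. It is Lipschitz because $w\mathbf 1_{\{a^*=0\}}$ and $w\mathbf 1_{\{a^*=1\}}$ are both $1$-Lipschitz.

In both cases $\inf_af^*(x,a)=0$. Write $I(A)=\int_0^1f^*(x,A(x))\,dx$.

**Lemma 4.6.** *There is $c_0\in(0,1)$ such that the following holds for all large $\Gamma$. If $A\in\mathcal A_\Gamma$ satisfies*
$$I(A)\le\inf_{\mathcal A_\Gamma}I+\Gamma^{\theta-1-\nu},\tag{4.6}$$
*then there is a set $G\subset[c_0/s,\,1-c_0/s]$ of measure at least $c_0$ such that*
$$c_0s\,|y-x|\le|A(y)-A(x)|\le\frac{s}{c_0}|y-x|\qquad\text{for }x\in G,\ |y-x|\le c_0/s.$$

We call a policy with this last property *steep*.

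**Proof.** See Appendix C. ∎

**The control problems.** Let $0\le j\le N-1$ and $0<\tau\le1$. The problem $\mathcal P(j,\tau)$ has $d_0=d$ and $d_n=1$ for $n\ge1$. Each $\mu_n$ is uniform, the noise is uniform on $[0,2]$, and $g(x)=x$. With $T(z)=\operatorname{dist}(z,2\mathbb Z)$ and $\chi(a)=\min(1,2a_+)$, the remaining data are as follows.

| Time | $F_n(x,a,e)$ | $f_n(x,a)$ |
|---|---|---|
| $n=0$ | $T\big((a-\frac12)_++e\big)$ | $\tau\chi(a)$ |
| $1\le n<N-j$ | $T(x+e)$ | $0$ |
| $N-j\le n<N$ | $T(a+e)$ | $f^*(x,a)$ |

For every $z$, the variable $T(z+\varepsilon_1)$ is uniform on $[0,1]$. Thus $X_1,\dots,X_N$ are i.i.d. under every control. It follows that $\|r\|_\infty=1$ and $Q_n-V_n=f_n$. Writing $\bar\chi(A)=\int\chi(A)\,d\mu_0$, we obtain
$$\mathcal E_M=\tau\bar\chi(\hat a_0)+\sum_{n=N-j}^{N-1}I(\hat a_n)\ \ge\ \tau\bar\chi(\hat a_0)+\sum_n\varepsilon_n^{\rm approx}.\tag{4.7}$$
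The action $0$ is optimal at time $0$. A larger action can move the simulated path, but it cannot change its law.

Given the policies after time $0$, let $\xi(z)\in[0,N]$ be the random cost accumulated from time $1$ when $X_1=T(z+\varepsilon_1)$. Its mean does not depend on $z$.

**Lemma 4.7.** *Fix $c_1\in(0,1/4]$ and let $t=c_1(c_0/s)^j$. If the last $j$ policies are steep, then $\mathbb E|\xi(t)-\xi(0)|^2\ge c$, where $c>0$ depends only on $c_0,c_1,N$.*

**Proof.** See Appendix D. ∎

**Proposition 4.8.** *Fix $\delta>0$. There are $c,c_2,b,\Gamma_0>0$, with $c_2$ independent of $\delta$, such that the following holds. Let $\Gamma\ge\Gamma_0$, and suppose that*

- *(i) $j=N-1$ or $\Gamma^{p\kappa_{j+1}}\ge M$;*
- *(ii) $\Gamma^{p/2}\le M^{1/2-\delta}$;*
- *(iii) $j=0$ or $\Gamma^{\kappa_j/4+1-\theta+\nu}\le M^{1/2-\delta}$.*

*Then, in the problem $\mathcal P(j,c_2R_M)$, we have $\mathbb E[\bar\chi(\hat a_0)]\ge c(\log M)^{-b}$. If $R_M=1$, then $\mathbb E[\bar\chi(\hat a_0)]\ge c$.*

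**Proof.** Put $L=\log M$. By (ii), $M$ is large when $\Gamma_0$ is large, and $\log e\Gamma\le CL$. By (i),
$$MR_M^2=\min\{M,\Gamma^{p\kappa_{j+1}}\}.$$

*Step 1: the last $j$ policies are steep.* Let $n\ge N-j$. The transition law does not depend on the action, so (4.5) gives $I(\hat a_n)\le\inf I+2\varepsilon_n^{\rm esti}$. Apply (4.4) with $d_n=1$, together with Markov's inequality and (iii). The probability that (4.6) fails for one of these policies is at most $CM^{-\delta}L^{N/2}\le1/2$.

We now condition on the later policies and assume that the last $j$ are steep. The sample at time $0$ is independent of them, and all the constants below are uniform over such policies.

*Step 2: a family of competitors.* Take a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Put
$$k=\lfloor(MR_M^2)^{1/d}\rfloor,\qquad\psi_i(x)=\psi(kx-i),\quad i\in\{0,\dots,k-1\}^d.$$
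The supports of the $\psi_i$ are disjoint. A sum of distinct $\psi_i$ therefore has $L^2$ norm at most $1$ and $H^{d+3}$ norm at most $Ck^{d+3}$. By interpolation and (2.2), it belongs to the closure of $\mathcal U_{C_1k^{(d+3)/2}}$ for some $C_1=C_1(d)\ge2$.

Take $c_1=1/(2C_1)$ in Lemma 4.7. Since $k^{(d+3)/2}\le\Gamma^{\kappa_{j+1}}=\Gamma s^j$, we have $tC_1k^{(d+3)/2}\le\Gamma/2$. Hence, for every set of indices $\mathcal S$, the policy
$$A_{\mathcal S}=\frac12+t\sum_{i\in\mathcal S}\psi_i$$
takes values in $[1/2,3/4]$ and is a uniform limit of elements of $\mathcal A_\Gamma$. By continuity, its empirical cost is at least that of $\hat a_0$.

*Step 3: the gain from fitting noise.* Let $\xi^m$ be the copy of $\xi$ driven by $\omega^m$, and define
$$D_i=\sum_{m=1}^M\big[\xi^m(t\psi_i(X^m))-\xi^m(0)\big],\qquad H=\frac1M\sum_i(D_i)_-.$$
For each $i$, the summands of $D_i$ are i.i.d., centred and bounded by $N$. By Lemma 4.7, their variance $v$ lies between $ck^{-d}$ and $N^2k^{-d}$. As $k^d\le M$, we have $Mv\ge c$, and so
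$$\mathbb ED_i^4\le3(Mv)^2+N^2Mv\le C(Mv)^2.$$
Hölder's inequality gives
$$2\,\mathbb E(D_i)_-=\mathbb E|D_i|\ge\frac{(\mathbb ED_i^2)^{3/2}}{(\mathbb ED_i^4)^{1/2}}\ge c\sqrt{Mv}.$$
Since $\sqrt{k^d/M}$ is comparable to $R_M$, it follows that $\mathbb EH\ge cR_M$ and $\|H\|_{L^2}\le CR_M$. By the Paley–Zygmund inequality, there are $c_2,c_3\in(0,1)$ such that
$$\mathbb P(H\ge2\tau)\ge2c_3,\qquad\text{where }\tau=c_2R_M.$$
Neither $H$ nor the later losses involve $\tau$, so this choice is not circular.

Set $\tilde\ell_A=\xi\big((A(X)-\frac12)_+\big)-\xi(0)$, which has mean zero. Up to a term independent of $A$, the empirical cost at time $0$ is $\tau P_M\chi(A)+P_M\tilde\ell_A$. For $A_{\mathcal S}$ with $\mathcal S=\{i:D_i<0\}$, it equals $\tau-H$. Therefore
$$\mathbb P\big(P_M\tilde\ell_{\hat a_0}\le-\tau\big)\ge2c_3.\tag{4.8}$$

*Step 4: this gain has a real cost.* For $0<\rho\le1$, let
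$$W_\rho=\sup\{|P_M\tilde\ell_A|:A\in\mathcal A_\Gamma,\ \bar\chi(A)\le\rho\}.$$
Suppose that $\mathbb EW_\rho\le c_3\tau$. Then Markov's inequality and (4.8) give $\mathbb P(\bar\chi(\hat a_0)>\rho)\ge c_3$. It remains to choose $\rho$.

We have $|\tilde\ell_A|\le N\chi(A(X))$, because $\chi(a)=1$ for $a\ge1/2$. Put $b_1=(N/2+1)/\zeta$ and $b=N+b_1+1$.

If $R_M>L^{-b}$, take $\rho=c_3\tau/(2N)$. Apply (4.1) to the Lipschitz loss $\chi$ and use (ii). For large $M$,
$$\mathbb EW_\rho\le N\rho+CM^{-\delta}\sqrt L\le c_3\tau.$$

If $R_M\le L^{-b}$, take $\rho=L^{-b_1}$. The loss $\tilde\ell$ differs from $\ell_0$ by $\tau\chi(a)+\xi(0)$. It therefore satisfies Lemma 4.5 with $S$ as in (4.3), so that $\Delta\le CL^{N/2}R_M$. Also $P\tilde\ell_A^2\le N^2\bar\chi(A)$. For large $M$, inequality (4.2) gives
$$\mathbb EW_\rho\le C\big(R_M/L+R_M^2L^{N+b_1}\big)\le CR_M/L\le c_3\tau.$$

In both cases $\rho\ge cL^{-b}$, and $\rho$ is a constant when $R_M=1$. Removing the conditioning gives $\mathbb E[\bar\chi(\hat a_0)]\ge c_3\rho/2$. ∎

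**Proof of Theorem 4.2.** Take $\nu=1/20$ and $\delta=1/240$. Let $j\ge0$ be the smallest integer satisfying (i). Condition (ii) follows from $\Gamma\le M^{1/3}$ and $p<2$. If $j\ge1$, minimality gives $\Gamma^{\kappa_j}<M^{1/p}\le M^{5/4}$, because $d\ge2$. Hence
$$\Gamma^{\kappa_j/4+1-\theta+\nu}\le M^{5/16+11/60}=M^{1/2-\delta},$$
which is (iii). Proposition 4.8 and (4.7) give the result. ∎

**Proof of Theorem 4.3.** Part 1 follows from Theorem 4.1, since $\beta_*=1/(p\kappa_N)$.

For part 2, take $j=N-1$. For $\beta\ge\beta_*$ we have $R_M=1$, so Proposition 4.8 concerns the fixed problem $\mathcal P(N-1,c_2)$. Conditions (ii) and (iii) hold for some $\delta>0$ provided that
$$\beta p<1,\qquad\beta\big(\kappa_{N-1}/4+1-\theta+\nu\big)<1/2.\tag{4.9}$$

At $\beta=\beta_*$, the first inequality holds because $\kappa_N>1$. With $\nu=0$, the second reads $(d+3)(N-1)<4dN$ in case (U), which is always true. In case (B) it reads $(d+3)(N+4)<4d(N+1)$, which is equivalent to $(d-1)N>4$. Both strict inequalities persist for a small $\nu>0$ and for $\beta$ in an interval $[\beta_*,\beta')$. We conclude by (4.7). ∎

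**Remark 4.9.** These problems have optimal feedback controls, defined almost everywhere. In case (B) they take only the values $0$ and $1$. In case (U), when $3(d-1)N>7(d+3)$, condition (4.9) allows $\nu>2$. The optimal feedback is then integrable, as in the consistency statement of [1].

### 4.4. Hybrid-Now algorithm

A consistency condition for Hybrid-Now that does not involve the horizon is given in [1], under a restriction on the width. The next statement removes that restriction, so that the two algorithms can be compared on the same class.

**Proposition 4.10.** *Under (Hd), (HR) and (HF), if $\Gamma\to\infty$ and $\Gamma^4/M\to0$, then the expected excess cost of the Hybrid-Now policies tends to zero.*

**Proof.** All limits below are in mean over the training samples. Assume inductively that $\|\tilde V_{n+1}-V_{n+1}\|_{L^1(\mu_{n+1})}\to0$. By (Hd), the function $\tilde Q_n(x,a)=f_n(x,a)+P_n^a\tilde V_{n+1}(x)$ tends uniformly to $Q_n$.

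The policy loss is bounded and $C\Gamma$-Lipschitz in $a$. By (4.1), its estimation error is $O(\Gamma^p\sqrt{\log(e\Gamma)/M})$, which tends to zero. Hence
$$\int\big[Q_n(x,\hat a_n(x))-V_n(x)\big]\mu_n(dx)\to0.\tag{4.10}$$
It follows that the bounded regression function $\bar V_n(x)=\tilde Q_n(x,\hat a_n(x))$ tends to $V_n$ in $L^2(\mu_n)$.

After division by $\Gamma^2$, the squared regression loss is a bounded Lipschitz function of $u/\Gamma\in\mathcal U_1$. By (4.1), the uniform deviation of the regression criterion is thus $O(\Gamma^2/\sqrt M)$. The least squares estimate $\hat u$ therefore satisfies
$$\|\hat u-\bar V_n\|_{L^2(\mu_n)}^2\le\inf_{u\in\mathcal U_\Gamma}\|u-\bar V_n\|_{L^2(\mu_n)}^2+o(1)\to0.$$
Truncation does not increase the distance to $V_n$, so the induction continues.

Finally, the excess cost is $\sum_n\mathbb E[Q_n(X_n,\hat a_n(X_n))-V_n(X_n)]$ along the controlled path. It tends to zero by (Hd) and (4.10). ∎

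**Comment.** If $d\ge2$ and $N\ge10$, then $\beta_*<1/4$ in both cases. With $\Gamma=M^{\beta_*}$, Hybrid-Now converges on the problem of Theorem 4.3 and NNcontPI does not.

## 5. Conclusion

For wide networks, the exponential dependence of performance iteration on the horizon is a property of the algorithm itself. In the worst case, each additional time step multiplies the required sample size by $\Gamma^{2d/(d+3)}$ for unconstrained controls and by $\Gamma^{d/(d+3)}$ for bounded controls, up to constants and logarithms.

Our bounds are sharp in $(\Gamma,M)$ for fixed $N$ and $d$; the constants and logarithmic powers are not optimized. The examples use time-dependent data and one-dimensional states after time $0$. Sharpness of the critical exponent in case (B) with $(d-1)N\le4$ is left open. As in [1], we study exact empirical minimization and do not address the optimization error.

## Appendix A. Proof of Lemma 4.4

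It suffices to treat one component $A=\sigma\circ u$, with $u=\sum_ic_i(w_i\cdot x+b_i)_+$.

*Step 1: a maximal function.* For $w_i\neq0$, let $H_i=\{x:w_i\cdot x+b_i=0\}$ and $\lambda_i=|c_i||w_i|$. Define
$$m(x)=\sup_{0<t\le\sqrt d}\ \frac1t\sum_i\lambda_i\mathbf 1_{\{\operatorname{dist}(x,H_i)\le t\}}.$$
Let $\pi$ be the sum of the surface measures of $H_i\cap B(0,3\sqrt d)$, weighted by $\lambda_i$. For $d=1$ these are point masses. The total mass of $\pi$ is at most $C\Gamma$.

A hyperplane within distance $t$ of $x$ has area at least $ct^{d-1}$ in $B(x,2t)$. Thus $m(x)\le C\sup_tt^{-d}\pi(B(x,2t))$ on the cube. By the Hardy–Littlewood weak type inequality, the subset of the cube where $m>z$ has measure at most $C\Gamma/z$. Consequently
$$\int_{[0,1]^d}\min(m,\Gamma^2)\,dx\le\Gamma+\int_\Gamma^{\Gamma^2}\frac{C\Gamma}z\,dz\le C\Gamma\log(e\Gamma).\tag{A.1}$$

*Step 2: a pointwise bound.* Let $x$ lie on none of the hyperplanes, and put $t=|y-x|$. A neuron whose hyperplane is farther than $t$ from $x$ is affine between $x$ and $y$. Any other neuron differs at $y$ from its tangent at $x$ by at most $\lambda_it$. As $\sigma$ is $1$-Lipschitz with values in $[0,1]$,
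$$\big|A(y)-\sigma\big(u(x)+\nabla u(x)\cdot(y-x)\big)\big|\le\min\{1,m(x)t^2\}\le\sqrt{m(x)}\,t.$$
Next, with $D=\operatorname{dist}(z,[0,1])$,
$$|\sigma(z+h)-\sigma(z)|\le\min\{1,(|h|-D)_+\}\le\frac{|h|}{1+D}\le\frac{\sqrt2\,|h|}{\sqrt{1+z^2}}.$$
Together with $L_A\le\Gamma$, these inequalities give, almost everywhere,
$$L_A^2\le2\min(m,\Gamma^2)+\frac{4|\nabla u|^2}{1+u^2}.\tag{A.2}$$

*Step 3: integration by parts.* Let $v$ be the restriction of $u$ to a unit segment parallel to a coordinate axis. Both $|v'|$ and the total variation of $v'$ are at most $\Gamma$. Hence
$$\int_0^1\frac{(v')^2}{1+v^2}=\big[v'\arctan v\big]_0^1-\int_{(0,1)}\arctan v\;dv'\le5\Gamma.$$
By Fubini's theorem, $\int|\nabla u|^2/(1+u^2)\,dx\le5d\Gamma$. Combining this with (A.1) and (A.2) proves the lemma. ∎

## Appendix B. Proof of Lemma 4.5

Let $A^\circ$ run over a uniform $h$-net of $\mathcal A_\Gamma$. If $\|A-A^\circ\|_\infty\le h$, then $\ell_A$ lies between the two functions
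$$\ell_{A^\circ}\pm hZ(X,A^\circ(X),\omega).$$
This bracket has $L^2$ size at most $2hS$. By (2.1), for $0<\epsilon\le2B$,
$$1+\log\mathcal N_{[\,]}(\epsilon)\le C\Big(\frac{\Gamma S}\epsilon\Big)^p\log\Big(e+\frac{\Gamma S}\epsilon\Big)\le C(\Gamma S)^p\log(e\Gamma S)\,\epsilon^{-1-p/2}.$$
The last step uses $p<2$ to absorb the logarithm of $1/\epsilon$.

For $v=2B\sqrt\rho$, the integral in (2.3) therefore satisfies $J\le C\sqrt M\,\Delta\rho^\zeta$, which proves (4.2). Taking $\rho=1$ gives the bound $C(\Delta+\Delta^2)$ for the whole class. The supremum is also at most $2B$, and (4.1) follows. ∎

## Appendix C. Proof of Lemma 4.6

*Step 1: an elementary fact.* Let $u$ be continuous and piecewise affine on an interval $J$, and let $K\ge1$. Suppose that $|u'|$ and the total variation of $u'$ on $J$ are at most $Ks$. Suppose also that the increment of $u$ over $J$ is at least $s|J|/K$ in absolute value. We claim that $J$ contains an interval of length $|J|/\lceil8K^4\rceil$ on which $u'$ has constant sign and
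$$s/(4K)\le|u'|\le Ks.$$

To see this, divide $J$ into $\lceil8K^4\rceil$ equal cells. The variation of $u'$ exceeds $s/(4K)$ in the interior of at most $4K^2$ cells. These cells contribute at most $s|J|/(2K)$ to the increment. Some other cell thus has mean slope at least $s/(2K)$ in absolute value, and this cell has the required property.

*Step 2: case (U).* The function $u^\circ(x)=\frac\Gamma2(x-\frac12)$ belongs to $\mathcal U_\Gamma$. The first term of $f^*$ vanishes for $x\ge1/4$. For $x\le1/4$, we have $\varphi(u^\circ(x))\le\frac14(\Gamma/8)^{-\nu/2}$. The second term is symmetric, so $I(u^\circ)\le(8/\Gamma)^\nu$. Hence (4.6) implies $I(A)\le K_0\Gamma^{-\nu}$, with $K_0=8^\nu+1$.

Choose $\eta\in(0,1)$ with $(3\eta)^{-\nu}>32K_0$, and suppose that $A(0)\ge-\eta\Gamma$. Then $A\ge-2\eta\Gamma$ on $[0,\eta]$. For large $\Gamma$, it follows that $\varphi(A)\ge z:=\frac14(3\eta\Gamma)^{-\nu/2}$ on this interval, and that $z\le\eta$. This gives $I(A)\ge z^2/2>K_0\Gamma^{-\nu}$, a contradiction.

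Thus $A(0)<-\eta\Gamma$, and symmetrically $A(1)>\eta\Gamma$. Apply Step 1 on $[0,1]$ with $s=\Gamma$, and let $G$ be the middle third of the resulting interval.

*Step 3: case (B), a comparison policy.* The integral of $w$ over the gaps of level $i$ is $m_i=2^{i-1}l_i^2/4$. Note that $m_{i+1}/m_i=2^{-1-2\nu}\le1/2$. Let $k$ be the largest integer with $7\cdot4^k\le\Gamma$. Then $2^k$ is comparable to $s$, and $m_k$ is comparable to $\Gamma^{-1/2-\nu}$.

Let $u^\circ$ be the continuous function that equals $a^*$ on the gaps of level at most $k$, is affine on the $2^k$ remaining intervals, and is constant on the first and last of them. Its slopes are at most $2^{k+1}$ in absolute value, so its derivative has total variation at most $4^{k+1}$. Its network norm is thus at most $1+\sqrt2\cdot4^{k+1}\le\Gamma$. Moreover,
$$I(u^\circ)\le\sum_{i>k}m_i\le m_k.$$
Hence any $A=\sigma\circ u$ satisfying (4.6) has $I(A)\le K_0m_k$, for a constant $K_0\ge1$.

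*Step 4: case (B), oscillation.* Fix an integer $n_0$ with $2^{n_0}\ge64K_0$, and put $i=k-n_0$. For large $\Gamma$ we have $i\ge3$. Call the $2^{i-1}$ intervals remaining after level $i-1$ *blocks*. Each block contains, in this order, gaps of levels $i+1$, $i$ and $i+1$, on which the values of $a^*$ alternate.

Say that one of these gaps is *missed* if $|A-a^*|>1/4$ throughout it. A missed gap contributes at least $l_{i+1}^2/16=2^{-i-2}m_{i+1}$ to $I(A)$. The number of missed gaps is therefore at most
$$2^{i+2}K_0\,m_k/m_{i+1}\le2^{i+3-n_0}K_0\le2^{i-3}.$$
In addition, the variation of $u'$ exceeds $2^{3-i}\Gamma$ on at most $2^{i-3}$ blocks. At least $2^{i-2}$ blocks have neither defect.

On such a block there are three successive points where $u$ is alternately at most $1/4$ and at least $3/4$, in one order or the other. Thus $u'$ takes both signs, and $|u'|\le2^{3-i}\Gamma\le Cs$ on the block. The block also contains an interval $J$ over which $u$ passes from one endpoint of $[1/4,3/4]$ to the other while staying in that range. On $J$ we have $A=u$, and $c/s\le|J|\le C/s$.

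Step 1 now gives a subinterval of length at least $c/s$ on which $A$ is monotone and $cs\le|A'|\le Cs$. Let $G$ be the union of the middle thirds of these subintervals. Its measure is at least $2^{i-2}c/(3s)$, which is bounded below by a positive constant. Taking $c_0$ small enough completes the proof. ∎

## Appendix D. Proof of Lemma 4.7

Write the paths defining $\xi(0)$ and $\xi(t)$ as
$$X_n=T(z_n+\varepsilon_n),\qquad X_n'=T(z_n+h_n+\varepsilon_n),$$
where $z_n$ and $h_n$ depend only on $\varepsilon_1,\dots,\varepsilon_{n-1}$, and $h_1=t$. Given these noises, $X_n$ is uniform. If $\operatorname{dist}(X_n,\{0,1\})\ge|h_n|$, then $X_n'-X_n=\pm h_n$, with the sign of the slope of $T$ at $z_n+\varepsilon_n$.

At a time $1\le n<N-j$ with $|h_n|=t$, we therefore have $|h_{n+1}|=t$ on the event $X_n\in[1/4,3/4]$. This event has conditional probability $1/2$.

At a time $N-j\le n<N$ with $|h_n|\le c_0/s$, we have $h_{n+1}=\hat a_n(X_n')-\hat a_n(X_n)$. If $X_n$ lies in the set $G$ associated with $\hat a_n$, then
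$$c_0s|h_n|\le|h_{n+1}|\le(s/c_0)|h_n|.$$
This event has conditional probability at least $c_0$. After $i<j$ such steps, the shift is at most $c_1(c_0/s)^{j-i}\le c_0/s$, so the argument can be repeated.

With probability at least $2^{-N}c_0^j$, we thus reach
$$c_1c_0^{2j}\le|h_N|\le1/4.$$
Condition on $\varepsilon_1,\dots,\varepsilon_{N-1}$ in this event. The difference of the running costs is then fixed, while $X_N'-X_N$ takes each of the values $\pm h_N$ with probability at least $1/4$. For at least one of the two signs, $|\xi(t)-\xi(0)|\ge|h_N|$. Hence
$$\mathbb E|\xi(t)-\xi(0)|^2\ge2^{-N-2}c_1^2c_0^{5j}.\qquad∎$$
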